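# Deciding Safety of Reconfigurable Round-Based Agreement Protocols over Pairwise-Intersecting Quorums

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agreement protocol that changes its own membership is unbounded in its processes, its values, its ballots and the committees it creates. We show that safety is decidable, with all four left unbounded, in a round-based model that can express Raft-style single-server changes and joint consensus. In this model a coordinator drives identical processes with finite control. Each process stores one record, made of a ballot, a value and a tuple of committee names. Quorums are constrained only by pairwise intersection axioms. Names are never compared, and values are tested only positively. A process compares its ballot only to take a maximum, or in a quorum test against the record that names the committee.

The proof reduces the protocol exactly to a well-structured system over words of records. We also show that reconfiguration alone makes the problem Ackermann-hard, and that each of four small extensions of the model makes it undecidable.

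## 1 Introduction

Wagner, Jaber and Samanta [24] study distributed agreement-based (DAB) systems that are *doubly unbounded*, in processes and in data. Their running example repeatedly elects a committee and lets it decide for everyone. Their approach to automation rests on two assumptions. Agreement within a committee is an atomic primitive, whose implementation is verified elsewhere. The data also *saturate*: only boundedly many values have to be tracked across processes at any time.

Both assumptions fail in the layer that makes changing committees possible. There, a committee decides by collecting a quorum, and a change of committee is itself a proposal that may be abandoned halfway. Different processes then hold different beliefs about the current committee, and the number of such beliefs is unbounded. This layer is hard to get right. Raft's single-server membership change was found to be unsafe after its publication [20,21]. The general safety proofs that we know for reconfiguration rely on invariants or proofs supplied by experts [16,22,25].

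We give a decision procedure for a class of such protocols. It needs no invariant and no bound on processes, rounds, values or reconfigurations. It has three ingredients.

***Obligations.*** As in deductive proofs, we describe quorums by intersection axioms. A quorum collected in the past then leaves a single obligation: certain future quorums of the same committee must meet it. Obligations can be checked without counting processes.

***Record-Local Summaries.*** There are unboundedly many obligations, each mentioning unboundedly many ballots. We show that each record needs only a bounded amount of information about them.

***Ordering Names.*** Two records that name the same committee restrict each other, while records with different committees do not. Distinct names therefore allow more behavior than equal ones. The resulting simulation order is a well-quasi-order, even though records may be linked through names in arbitrary patterns.

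Our results, for the model defined in Sec. 3, are as follows.

1. **Exact reduction (Sec. 4).** Safety for all numbers of processes and all quorum assignments satisfying the axioms reduces to reachability in a system of summaries.
2. **Decidability (Secs. 5 and 6).** This reachability problem is decidable. The procedure also yields cutoffs for all four dimensions.
3. **Limits (Sec. 7).** The problem is not primitive recursive, and neither are its process cutoffs. Four small extensions are each undecidable.

## 2 Illustrative Overview

### 2.1 Motivation: Changing the Committee

***A Raft-Style Protocol.*** Fig. 1 shows a replicated log with single-server changes. Terms are executed one after another, and the coordinator plays the leader of each. A record holds a whole log, viewed as a set of entries. It also names the current committee `cur` and its predecessor `prev`. Records are ordered by creation, which plays the role of Raft's order on last log entries.

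```
sorts own, succ;   axioms own ⋈ own, own ⋈ succ
macro Quorum(r,φ):  quorum(own, r.cur, φ); quorum(succ, r.prev, φ)

process (locations in, out; one record rec)
  on start:     goto in, or goto out
  on store(r):  do nothing, or, if at in, rec := r

coordinator
  Term: broadcast start
        collect r from a process at in
        Quorum(r, in ∧ rec ≤ r)
        mine := false; stable := false
  Lead: repeat the following in any order, then goto Term
    append:     r := new(r.val ∪ *; r.cur, r.prev); mine := true
    reconfig:   assume stable
                r := new(r.val ∪ *; fresh, r.cur)
                mine := true; stable := false
    replicate:  broadcast store(r)
    commit:     assume mine; Quorum(r, in ∧ rec = r)
                stable := true; old := last; last := r.val
```

**Fig. 1.** A Raft-style protocol. The safety property is that `old ⊆ last` after every commit.

The two axioms say that quorums intersect when they belong to the same committee, or to a committee and one of its successors. Nothing is assumed about two successors of the same committee. This is the overlap assumption of Adore [16], and it holds for majorities when one server is added or removed at a time. Joint consensus [20] is expressed with one self-intersecting sort, two name fields for the old and new committees, and a quorum test on each field.

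***A Violation.*** Suppose a new leader may reconfigure immediately when it inherits a committed configuration. The known bug [16,21] then appears with four processes, starting from a record $r_0$ with committee $c_0$.

1. A leader elected by $\{1,2,3\}$ creates $r_1$, with a successor committee $c_1$. Only process 1 stores it.
2. A leader holding $r_0$ is elected by $\{2,3,4\}$. It creates $r_2$, with another successor $c_2$, and commits it with $\{2,4\}$.
3. A leader holding $r_1$ is elected by $\{1,3\}$. It appends and commits a log that lacks the entry of $r_2$.

Every required intersection holds. Fig. 1 blocks this run by requiring a commit in the leader's own term before a reconfiguration. Finding no other bug in small instances would not show that this repair suffices. Each term can leave one more abandoned committee at one more process, so the data do not saturate.

### 2.2 Contributions

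Consider the third election above. To decide whether it is possible, we only need the past quorums that it must meet. For each of them, we ask whether a member could have joined the present term while holding a record no newer than $r_1$. The exact ballot of that member is irrelevant. Only its location and its position relative to $r_1$ matter.

We store this information with $r_1$, and likewise with every other record. A global state becomes a word of records over a finite alphabet, in which each position also carries a tuple of names. A quorum test adds an obligation to every position carrying the tested name. If two occurrences of a name are made distinct, fewer obligations are added and no behavior is lost. This monotonicity drives a backward search, and an argument from commutative algebra shows that the search terminates.

## 3 Problem Definition

We write $[n]=\{1,\dots,n\}$ and $Z=\{-1,0,1\}$.

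### 3.1 Reconfigurable Quorum Protocols

***Records.*** A *value* is a finite subset of $\mathbb N$. Committee *names* come from a countably infinite set. A protocol fixes a number $k\ge1$ of name fields. A *record* consists of a ballot in $\mathbb N$, a value and $k$ names. Records are immutable, and each new record receives the next unused ballot. We identify a record $x$ with its ballot, and write $\mathrm{val}(x)$ for its value and $\nu(x,u)$ for its name in field $u\in[k]$.

***Quorums.*** A protocol declares a finite set of *sorts* and a symmetric relation $\bowtie$ on it. A *quorum assignment* $\mathcal Q$ for $n$ processes gives each name $a$ and sort $\tau$ a family $\mathcal Q(a,\tau)$ of subsets of $[n]$. It is *admissible* if
$$\tau\bowtie\tau',\quad Q\in\mathcal Q(a,\tau),\quad Q'\in\mathcal Q(a,\tau')\quad\Longrightarrow\quad Q\cap Q'\neq\emptyset .$$

***Processes.*** A local state is a pair $(s,x)$, where $s$ belongs to a finite set $S$ of locations and $x$ is a record. A *handler table* $\Delta$ is a set of triples $(s,op,s')$, with at least one triple for every $s\in S$. The operation $op$ is one of
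$$\mathrm{keep}(x,y)=x,\qquad \mathrm{adopt}(x,y)=y,\qquad \max(x,y).$$
Message loss and crashes are modeled by additional triples.

***Coordinator.*** The coordinator is a finite graph of locations, with finitely many value variables and with record variables $r_1,\dots,r_\rho$, where $\rho\ge1$. A value expression $E$ is a union of terms, each being $\emptyset$, a value variable, $r_i.\mathrm{val}$, or an arbitrary input $*$. Each edge carries one of the following actions.

1. A *local action*: $y:=E$, $r_i:=r_j$, or a test $E\subseteq E'$, $r_i<r_j$ or $r_i=r_j$.
2. $r_i:=\mathtt{new}(E;a_1,\dots,a_k)$ creates a record. Each $a_u$ is either a field $r_j.v$ or `fresh`. Each occurrence of `fresh` yields a name not used before.
3. $\mathtt{collect}(P,r_i)$, with $P\subseteq S$, copies into $r_i$ the record of some process located in $P$. That process is unchanged.
4. $\mathtt{broadcast}(\Delta,r_i)$ sends the record $c$ held in $r_i$. Every process, in state $(s,x)$ say, chooses a triple $(s,op,s')\in\Delta$ and moves to $(s',op(x,c))$.
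5. $\mathtt{quorum}(\tau,r_i.u,\varphi)$, with $\varphi\subseteq S\times Z$, is a test. Let $c$ be the record in $r_i$. A process in state $(s,x)$ *passes* if $(s,\mathrm{sgn}(x-c))\in\varphi$. The test succeeds if the passing processes include a member of $\mathcal Q(\nu(c,u),\tau)$. We call it a test *of sort $\tau$ on the name $\nu(c,u)$*.

Initially there is one record, with ballot $0$, value $\emptyset$ and $k$ distinct names. All processes and record variables hold it, all value variables are $\emptyset$, and the processes and the coordinator are at designated initial locations. We write $\mathcal M(n,\mathcal Q)$ for the resulting system with $n$ processes.

### 3.2 The Parameterized Verification Problem

A specification $\Phi$ consists of an error location and $d\ge0$ pairs $(y_j,y'_j)$ of value variables. A run *violates* $\Phi$ if it reaches the error location with $y_j\not\subseteq y'_j$ for all $j\in[d]$. The property in Fig. 1 has $d=1$. Equality of two decisions amounts to two such properties. A protocol is *safe* if
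$$\forall n\ge1.\ \ \forall\text{ admissible }\mathcal Q.\quad \mathcal M(n,\mathcal Q)\models\Phi .$$

Safety implies correctness for every concrete quorum scheme that satisfies the axioms. A violation is a real run for some admissible assignment, which need not consist of majorities. The model is round-based. Relating it to an asynchronous implementation is a separate step, usually carried out by communication closure [6,8], and we do not treat that step here.

## 4 Summaries for Reconfigurable Protocols

The next three sections prove our main result.

**Theorem 1.** *Given a protocol as in Sec. 3.1 and a specification $\Phi$, it is decidable whether $\mathcal M(n,\mathcal Q)\models\Phi$ for all $n\geq 1$ and all admissible $\mathcal Q$.*

We first bound the values, then eliminate the processes, and then summarize the past.

### 4.1 Values and Processes

***Domain Cutoff.*** Values admit a standard data-independence argument [26].

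**Lemma 1.** *If $\mathcal M(n,\mathcal Q)$ violates $\Phi$, then it does so in a run whose values are all subsets of $[d]$.*

*Proof.* In the violating state, choose $b_j\in y_j\setminus y'_j$ for each $j$. Replace every value $V$ in the run, including the inputs, by $\{j\in[d]: b_j\in V\}$. This map preserves $\emptyset$, unions and inclusions, so the result is a run. In its last state, $j\in y_j\setminus y'_j$ for each $j$. ∎

From now on, values are subsets of $[d]$. A *control state* is a coordinator location together with the contents of the value variables. There are finitely many control states, and the violating ones are called *bad*.

***Scripts.*** A *script* is a finite execution of the coordinator alone. Local tests must hold, quorum tests always succeed, and `collect` may return any existing record. The script records all choices made.

A *trajectory* along a script is a behavior of one process. It starts in the initial local state, follows the handler table at each broadcast, and stays put at other steps. Handler tables are total, so every trajectory along a prefix extends to the whole script.

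A script is *feasible* if the following two conditions hold.

- **(F1)** For each step $\mathtt{collect}(P,r_i)$, some trajectory is located in $P$ at that step and holds the returned record.
- **(F2)** For any two quorum steps, possibly equal, that are on the same name and have sorts $\tau\bowtie\tau'$, some trajectory passes both.

Prefixes of feasible scripts are feasible.

**Lemma 2.** *A script is the coordinator's part of a run of some $\mathcal M(n,\mathcal Q)$ with $\mathcal Q$ admissible if and only if it is feasible. For a feasible script of length $m$, some $n\le m^2+1$ suffices.*

*Proof.* In a run, the processes supply the trajectories for (F1), and admissibility gives (F2).

Conversely, choose one trajectory for each instance of (F1) and (F2), and one more so that $n\ge1$. Let one process follow each. These processes do not interfere, since their moves depend only on the script. Let $\mathcal Q(a,\tau)$ consist of the sets of passing processes at the quorum steps of sort $\tau$ on $a$. All steps are then enabled, and $\mathcal Q$ is admissible by (F2). ∎

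### 4.2 Record-Local Summaries

***Views.*** For a set $Y$ of local states and a record $r$, define
$$\mathrm{view}_r(Y)=\{(s,\mathrm{sgn}(x-r)) : (s,x)\in Y\}\subseteq S\times Z .$$
For a handler table $\Delta$, define
$$\Delta_y(Y)=\{(s',op(x,y)) : (s,x)\in Y,\ (s,op,s')\in\Delta\}.$$
We use the second definition both when $x,y$ are records and when they lie in $Z$. The map $x\mapsto\mathrm{sgn}(x-r)$ is monotone, so it commutes with all three operations. Hence
$$\mathrm{view}_r(\Delta_c(Y))=\Delta_{\mathrm{sgn}(c-r)}(\mathrm{view}_r(Y)).\tag{1}$$

***Summaries.*** A *summary* $C$ consists of:

- a control state;
- a finite nonempty set $R$ of records, with their values and names;
- a record $\pi(i)\in R$ for each variable $r_i$;
- a set $H\subseteq S\times R$ of local states;
- for each *slot* $(r,u)\in R\times[k]$ and each sort $\tau$, a family $\mathcal O(r,u,\tau)$ of subsets of $S\times Z$, called *obligations*.

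We impose no consistency conditions on these components. Summaries are identified up to order-preserving renumbering of ballots and bijective renaming of names. Writing $|C|=|R|$, there are finitely many summaries of each size.

A script $w$ determines a summary $\Sigma(w)$. Its first three components describe the coordinator's final state and all records created. The set $H$ consists of the final states of all trajectories. For a quorum step $t$, let $Y_t$ be the set of final states of the trajectories that pass $t$. Then
$$\mathcal O(r,u,\tau)=\{\mathrm{view}_r(Y_t): t\text{ is a quorum step of sort }\tau\text{ on }\nu(r,u)\}.$$

***Transitions.*** We define $C\to C'$ by executing one coordinator edge. Local actions have their usual meaning. The others act as follows, and components not mentioned are unchanged apart from the coordinator's location.

- **New.** Add a record $r^*$ above all others, with the prescribed value and names, and set $\pi(i)=r^*$. If field $u$ is fresh, its obligation families are empty. If it is copied from slot $(r,v)$, put $\mathcal O(r^*,u,\tau)=\{O^\flat:O\in\mathcal O(r,v,\tau)\}$, where $O^\flat=\{(s,-1):(s,z)\in O\text{ for some }z\}$.
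- **Collect.** Choose $(s,r)\in H$ with $s\in P$, and set $\pi(i)=r$.
- **Broadcast.** Let $c=\pi(i)$. Replace $H$ by $\Delta_c(H)$. Replace each obligation $O$ of each record $r$ by $\Delta_{\mathrm{sgn}(c-r)}(O)$.
- **Quorum.** Let $c=\pi(i)$ and $X=\{(s,x)\in H:(s,\mathrm{sgn}(x-c))\in\varphi\}$. The step requires that $\varphi$ meets every $O\in\mathcal O(c,u,\tau')$ with $\tau'\bowtie\tau$. If $\tau\bowtie\tau$, it also requires $X\ne\emptyset$. For every slot $(r,v)$ with $\nu(r,v)=\nu(c,u)$, it adds $\mathrm{view}_r(X)$ to $\mathcal O(r,v,\tau)$.

**Example 1.** In the violation of Sec. 2.1, the slot $(r_1,\mathtt{prev})$ carries the name $c_0$. Before the third election it has two obligations of sort `own`, from the earlier elections. It also has one of sort `succ`, from the commit of $r_2$. The third election tests this slot with sort `succ`, so it must meet only the first two.

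**Lemma 3.** *If $w$ is feasible, the successors of $\Sigma(w)$ are exactly the summaries of the feasible one-step extensions of $w$.*

*Proof sketch.* Broadcasts are handled by (1). A new record is newer than anything a process holds. The guard of a quorum step is (F2) for the pairs involving that step. The full proof is in App. A.1.

By Lemmas 1–3, the protocol is unsafe if and only if a summary with a bad control state is reachable from $\Sigma(\varepsilon)$, where $\varepsilon$ is the empty script.

## 5 Ordering Summaries

***Simulation Order.*** Let $C$ and $D$ be summaries. We write $C\preceq D$ if their control states agree and there is a strictly increasing map $e:R_C\to R_D$ such that:

1. $e(\pi_C(i))=\pi_D(i)$ for all $i$, and $e$ preserves values;
2. $(s,r)\in H_C$ implies $(s,e(r))\in H_D$;
3. every member of $\mathcal O_D(e(r),u,\tau)$ contains a member of $\mathcal O_C(r,u,\tau)$;
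4. $\nu_D(e(r),u)=\nu_D(e(r'),v)$ implies $\nu_C(r,u)=\nu_C(r',v)$.

Thus $D$ has more records and local states, obligations that are easier to meet, and fewer coincidences between names. The relation $\preceq$ is a decidable quasi-order.

**Lemma 4.** *If $C\preceq D$ and $C\to C'$, then $D\to D'$ for some $D'\succeq C'$.*

*Proof sketch.* Execute the same action in $D$. If a quorum step adds an obligation to a matched slot of $D$, then by condition 4 it also adds one to the corresponding slot of $C$. By condition 2, the one added in $C$ is a subset of the one added in $D$. The full proof is in App. A.2.

***Named Words.*** Condition 4 is an implication in one direction only, and this is essential. With an equivalence, records whose names form cycles of different lengths would give an infinite antichain.

Fix a finite alphabet $\Lambda$. A *named word* is a word over $\Lambda$ with a name $\nu(p,u)\in\mathbb N$ for each position $p$ and each $u\in[k]$. An *embedding* is a strictly increasing, letter-preserving map between positions. Write $w\sqsubseteq w'$ if some embedding of $w$ into $w'$ satisfies condition 4.

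We use Higman's lemma [14] in the following form. In every infinite sequence of words over $\Lambda\times\mathbb N^k$, some word embeds into a later one, with letters of $\Lambda$ preserved and vectors increasing or staying equal in each coordinate. The proof below adapts Cohen's leading-term argument for symmetric ideals [7]; see also [2,15].

**Lemma 5.** *Every infinite sequence $w_1,w_2,\dots$ of named words has $i<j$ with $w_i\sqsubseteq w_j$.*

*Proof.* Suppose not. Associate with $w_i$ the polynomial ring over $\mathbb Q$ with one variable $X_{p,u}$ for each slot $(p,u)$. The names of $w_i$ form a point $\nu_i$ at which these polynomials can be evaluated.

Order the variables lexicographically by $(p,u)$, and order the monomials lexicographically. This is a well-order compatible with multiplication. An embedding $e$ acts on polynomials by $X_{p,u}\mapsto X_{e(p),u}$ and preserves this order.

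Call a polynomial $f$ in the ring of $w_i$ *separating* if

- $f(\nu_i)\ne0$, and
- $(ef)(\nu_j)=0$ for all $j>i$ and all embeddings $e$ of $w_i$ into $w_j$.

Separating polynomials exist. Take the product of $X_\alpha-X_\beta$ over all pairs of slots with $\nu_i(\alpha)\neq\nu_i(\beta)$. It is nonzero at $\nu_i$. Since $w_i\not\sqsubseteq w_j$, every embedding sends one such pair to slots with equal names, which makes a factor vanish.

For each $i$, choose a monic separating polynomial $f_i$ whose leading monomial $\mu_i$ is least. Label each position of $w_i$ by its letter and the $k$ exponents of its variables in $\mu_i$. Higman's lemma gives $i<j$ and an embedding $e$ of $w_i$ into $w_j$ such that $e\mu_i$ divides $\mu_j$. Put
$$g=f_j-\frac{\mu_j}{e\mu_i}\,(ef_i).$$
Since $f_i$ is separating, $g(\nu_j)=f_j(\nu_j)\ne0$. Now let $e'$ embed $w_j$ into $w_l$, with $l>j$. Both $e'f_j$ and $e'ef_i$ vanish at $\nu_l$, the latter because $e'\circ e$ is an embedding. Hence $e'g$ vanishes at $\nu_l$.

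So $g$ is separating. Its leading monomial is smaller than $\mu_j$, and rescaling $g$ contradicts the choice of $f_j$. ∎

**Corollary 1.** *The relation $\preceq$ is a well-quasi-order on summaries.*

*Proof.* List the records of a summary in increasing order, with their names. Give record $r$ a letter consisting of the control state, $\mathrm{val}(r)$, the set $\{i:\pi(i)=r\}$, the set $\{s:(s,r)\in H\}$, and the families $\mathcal O(r,u,\tau)$. There are finitely many letters, and $\sqsubseteq$ between these named words implies $\preceq$ between the summaries. ∎

## 6 Solving the Parameterized Verification Problem

For a set $\mathcal B$ of summaries, let ${\uparrow}\mathcal B$ be its upward closure and $\mathrm{Pre}(\mathcal B)$ its set of one-step predecessors. To search backward, we need to bound the size of minimal predecessors.

**Lemma 6.** *If $C\to C'$ and $D\preceq C'$, then there are $C_0\preceq C$ and $C_0\to C'_0$ with $D\preceq C'_0$ and*
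$$|C_0|\le(|D|+\rho)(3|S|+1).$$

*Proof sketch.* Keep the records matched by $D$ and those held by the coordinator. For each of these, keep one more record for each element of the view used by the step. The full proof is in App. A.3.

Let $\mathrm{pb}(D)$ be the set of summaries within this size bound that have a successor $\succeq D$. It is finite and computable by enumeration. Lemmas 4 and 6 give
$${\uparrow}\mathrm{pb}(D)=\mathrm{Pre}({\uparrow}\{D\}).\tag{2}$$
We can now apply the backward algorithm for well-structured systems [1,10].

```
B := all summaries with a bad control state and at most ρ records
repeat
    N := { C ∈ pb(D) : D ∈ B, and no member of B is ⪯ C }
    B := B ∪ N
until N is empty
return "unsafe" if some member of B is ⪯ Σ(ε), and "safe" otherwise
```

**Algorithm 1.** Deciding safety.

*Proof of Theorem 1.* Any summary is above its restriction to the records held by the coordinator. So initially ${\uparrow}\mathcal B$ is the set of all summaries with a bad control state. By (2), after $m$ iterations it is the set of summaries that can reach a bad control state in at most $m$ steps.

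Each iteration but the last adds a summary that is above none of those present before that iteration. By Corollary 1 the loop therefore terminates. On termination, ${\uparrow}\mathcal B$ is closed under predecessors, so it is the set of all summaries that can reach a bad control state. The answer is correct by Lemmas 1–3. ∎

For a safe protocol, the complement of the final ${\uparrow}\mathcal B$ is an inductive invariant of the summary system, described by finitely many forbidden patterns. The procedure also gives bounded verification in the sense of [24], with the cutoffs obtained from the fixpoint.

**Corollary 2.** *Let $K$ be the number of iterations of Algorithm 1. The protocol is safe if and only if no admissible assignment permits a violation with at most $K^2+1$ processes, $K+1$ ballots, $k(K+1)$ names and $2^d$ values.*

*Proof.* An unsafe protocol has a feasible violating script of length at most $K$. Apply Lemma 2, and note that each step creates at most one record. ∎

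## 7 Limits

We have not implemented Algorithm 1, and we claim no upper bound on its running time. This section shows that no procedure is efficient in the worst case, and that the main restrictions on records cannot simply be dropped. In all the constructions, $d=0$, processes start at a location `idle`, and unspecified handlers leave a process unchanged.

***Complexity.*** We use two known results. Control-state reachability is Ackermann-hard for counter systems with increments, blocking decrements and resets [23]. It is $\mathbf F_{\omega^\omega}$-hard for lossy channel systems [5].

**Theorem 2.** *Safety for the protocols of Sec. 3.1 is $\mathbf F_{\omega^\omega}$-hard. It is Ackermann-hard even with one name field, one sort, and no use of the order on ballots. No primitive recursive function of the protocol's size bounds the number of processes needed for a violation.*

*Proof.* For lossy channels, give each channel $j$ a record variable $h_j$. To send a letter $b$ on $j$, create a record and let idle processes optionally adopt it and move to $\mathtt{hold}_{j,b}$. To receive $b$, collect a record $x$ from $\mathtt{hold}_{j,b}$, test $h_j<x$, and set $h_j:=x$. The receptions on each channel can then be precisely the subsequences of its earlier sends, taken in order. This is the lossy semantics.

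For counters, use one sort $\tau$ with $\tau\bowtie\tau$.

- To *increment* counter $j$, create a record with a fresh name. Let idle processes optionally adopt it and move to $\mathtt{hold}_j$.
- To *reset* $j$, move all processes at $\mathtt{hold}_j$ to a sink.
- To *decrement* $j$, collect a record from $\mathtt{hold}_j$ and let idle processes optionally move to `voter`. Test that the voters contain a quorum of the record's committee. Then move all voters to the sink.

Different decrements have disjoint sets of voters, so each name is tested at most once. By induction, the number of untested names held at $\mathtt{hold}_j$ is at most the value of counter $j$. Hence every protocol run gives a run of the counter system. Conversely, a counter run is simulated with one new holder per increment and one new voter per decrement.

Finally, fix $n$. To search for a violation, it suffices to store the control state, the process locations, and the at most $n+\rho$ records currently held, up to order and renaming. For each of their names and each sort, we also store the family of passing sets seen so far. The search takes time elementary in $n$ and the protocol's size. A primitive recursive bound on $n$ would therefore give a primitive recursive decision procedure, contradicting hardness. ∎

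***Undecidable Extensions.***

**Theorem 3.** *Safety becomes undecidable under each of the following extensions, taken separately.*

1. *The coordinator may test names for equality.*
2. *A process stores two records, which can be updated separately and collected together.*
3. *A quorum test may take its committee from one record and compare ballots with another.*
4. *Handlers may branch on whether the process's ballot equals the broadcast ballot.*

*Proof.* We simulate a finite automaton with a reliable FIFO queue, for which control-state reachability is undecidable [4]. Records are the cells of the queue. The coordinator keeps the last cell written in $t$ and the last cell read in $h$. Both start at record $0$.

To enqueue $b$, the coordinator creates a record $x$ and lets idle processes optionally adopt it and move to $\mathtt{hold}_b$. It then *links* $t$ to $x$ and sets $t:=x$. Holders never change their records. To dequeue $b$, it tests $h<t$, collects $x$ from $\mathtt{hold}_b$, *checks* that $h$ is linked to $x$, and sets $h:=x$. It remains to implement links so that the check succeeds only for the successor of $h$.

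1. Use two name fields and create $x$ with names $(t.2,\mathtt{fresh})$. The check is $x.1=h.2$.
2. A new holder stores both $t$ and $x$. The check collects both records and tests that the first equals $h$.
3. Give each record a fresh name. Use sorts `def` and `use`, with the single axiom $\mathtt{def}\bowtie\mathtt{use}$. The link is a `def` test on the name of $t$, passed exactly by the holders of $x$. The check is a `use` test on the name of $h$, passed exactly by the holders of the collected record. Since $h<t$, the `def` test on that name has already occurred. Holders of different records are disjoint, so the collected record must be the successor of $h$.
4. Simulate each test in case 3 by broadcasting $x$, letting exactly its holders set a flag, testing the flag, and clearing it.

In each case, every protocol run follows a run of the queue automaton. Every run of the automaton is simulated with one new holder per cell. ∎

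## 8 Related Work

***Doubly-Unbounded Systems.*** Our starting point is the domain reduction of [24], which is combined there with the process cutoffs of QuickSilver [17]. That work treats agreement as atomic and requires a bounded region of shared data. We model the quorums that implement agreement, and allow unboundedly many shared names and ballots. The two models are incomparable, since ours has neither rendezvous nor a primitive that moves a fixed number of processes into a distinguished role.

Broadcast networks of register automata are studied in [9,13]. Their undecidability proofs link processes through tested data, and cases 1 and 2 of Theorem 3 use the same idea. Lemma 2 is a copycat argument in the tradition of [11,13].

***Round-Based Agreement.*** Marić, Sprenger and Basin [19] prove cutoffs for a language of consensus algorithms with timestamps. Balasubramanian and Walukiewicz [3] characterize the correct algorithms in a fragment of the Heard-Of model. These are the closest decidability results that we know, and both assume fixed membership. Bertrand, Ghorpade and Rubin [18] show that parameterized verification of round-based algorithms with arithmetic thresholds is undecidable, and reduce it to model checking of counter systems. Theorem 1 avoids counting by quantifying over all admissible quorum assignments.

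***Reconfiguration.*** We take the axiomatic treatment of quorums from deductive verification. Padon et al. [22] verify Vertical Paxos in a decidable logic, given an invariant from the user. Honoré et al. [16] prove a reconfiguration scheme safe in Coq under an overlap assumption. Schultz, Dardik and Tripakis [25] verify MongoDB's reconfiguration protocol in TLAPS. These frameworks are more expressive than ours, but they do not decide safety. To our knowledge, Theorem 1 is the first decidability result for a class of quorum protocols with unboundedly many processes and membership changes.

***Well-Quasi-Orders.*** The technique behind Lemma 5 comes from the theory of ideals that are finitely generated up to symmetry [2,7,15]. Ghosh and Lasota [12] extend that theory and apply it to register automata and reversible Petri nets with data. Our contribution is the exact summary of Sec. 4 and its monotonicity, which bring reconfiguration within reach of this technique.

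## A Proofs

### A.1 Exactness of Summaries (Lemma 3)

Every trajectory along $w$ extends along any further step. So the instances of (F1) and (F2) within $w$ remain true, and only those involving the new step need checking. We consider each kind of step.

***Local Actions.*** The sets $H$ and $Y_t$ are unchanged, and there is no new feasibility condition. The action reads only the control state and the records held by the coordinator, all of which are in the summary.

***New.*** Again $H$ and every $Y_t$ are unchanged, and there is no new condition. Every process holds a record smaller than $r^*$. Therefore
$$\mathrm{view}_{r^*}(Y_t)=\mathrm{view}_r(Y_t)^\flat$$
for every old record $r$. A field copied from $(r,v)$ has the same past quorum steps as $(r,v)$. A fresh name has none. Since $\Sigma(w)$ contains every record created, being fresh in the summary is the same as being fresh in the script.

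***Collect.*** Condition (F1) for the new step says exactly that the returned record $r$ has $(s,r)\in H$ for some $s\in P$. Only the coordinator's location and $\pi(i)$ change.

***Broadcast.*** There is no new feasibility condition. The possible moves of a trajectory depend only on its current state. So $H$ becomes $\Delta_c(H)$ and each $Y_t$ becomes $\Delta_c(Y_t)$. Equation (1) gives the stated update of the obligations.

***Quorum.*** Let $t'$ be the new step. The old sets $Y_t$ are unchanged, and $Y_{t'}=X$. A trajectory passes both an earlier step $t$ and $t'$ if and only if it passes $t$ and its final state $(s,x)$ satisfies $(s,\mathrm{sgn}(x-c))\in\varphi$. Such a trajectory exists if and only if
$$\mathrm{view}_c(Y_t)\cap\varphi\neq\emptyset .$$
As $t$ ranges over the earlier steps of sort $\tau'$ on $\nu(c,u)$, these views range over $\mathcal O(c,u,\tau')$. For the pair $(t',t')$, condition (F2) requires $X\neq\emptyset$ when $\tau\bowtie\tau$. So the guard of the transition is exactly the new part of (F2). Finally, $t'$ contributes $\mathrm{view}_r(X)$ to precisely the slots carrying the name $\nu(c,u)$. ∎

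### A.2 Monotonicity (Lemma 4)

Let $e$ witness $C\preceq D$. We execute the same edge in $D$, with the same inputs. Since $e$ is strictly increasing, $\mathrm{sgn}(x-y)=\mathrm{sgn}(e(x)-e(y))$ for all records $x,y$ of $C$.

***Local Actions.*** By condition 1, they have the same outcome in both summaries.

***New.*** Extend $e$ by matching the two new records. They are both maximal, have the same value, and occur in neither set $H$. Condition 3 is preserved because $O\mapsto O^\flat$ is monotone and fresh slots of $D$ have no obligations. For condition 4, a copied slot duplicates corresponding old slots on both sides, and a fresh slot of $D$ shares its name with no other slot.

***Collect.*** If $C$ collects $r$, let $D$ collect $e(r)$. This is possible by condition 2.

***Broadcast.*** We have $e(op(x,c))=op(e(x),e(c))$ for each operation, so condition 2 is preserved. The obligations of $r$ and of $e(r)$ are transformed by the same monotone map $\Delta_{\mathrm{sgn}(c-r)}$, so condition 3 is preserved. Conditions 1 and 4 are unaffected.

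***Quorum.*** Each obligation that $\varphi$ must meet in $D$ contains one that it meets in $C$. Moreover, $(s,x)\in X_C$ implies $(s,e(x))\in X_D$. Hence the step is enabled in $D$, and
$$\mathrm{view}_r(X_C)\subseteq\mathrm{view}_{e(r)}(X_D)\quad\text{for all } r\in R_C .$$
Suppose the slot $(e(r),v)$ receives a new obligation in $D$. Then $\nu_D(e(r),v)=\nu_D(e(c),u)$, so condition 4 gives $\nu_C(r,v)=\nu_C(c,u)$. The slot $(r,v)$ therefore receives $\mathrm{view}_r(X_C)$, which is contained in the new obligation of $D$. No obligation is removed from $C$, so condition 3 is preserved. The other conditions are unaffected. ∎

### A.3 Small Predecessors (Lemma 6)

Let $e$ witness $D\preceq C'$. Let $B$ consist of the records of $C$ that are in the image of $e$ or are held by a coordinator variable in $C$. Then $|B|\le|D|+\rho$.

Put $Y=H_C$ if the step is a broadcast, $Y=X$ if it is a quorum test, and $Y=\emptyset$ otherwise. For each $r\in B$ and each $(s,z)\in\mathrm{view}_r(Y)$, choose one record $x$ with $(s,x)\in Y$ and $\mathrm{sgn}(x-r)=z$. Let $R_0$ consist of $B$ and the chosen records, so that
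$$|R_0|\le|B|(3|S|+1).$$

Let $C_0$ be the restriction of $C$ to $R_0$. It keeps the values, names and obligations of these records, and has $H_{C_0}=H_C\cap(S\times R_0)$. Clearly $C_0\preceq C$. If $Y_0$ is the set corresponding to $Y$ in $C_0$, then $Y_0=Y\cap(S\times R_0)$, and by construction
$$\mathrm{view}_r(Y_0)=\mathrm{view}_r(Y)\quad\text{for all }r\in B.\tag{3}$$

The same step is enabled in $C_0$, for the following reasons.

- Local actions and `new` read only the control state and records held by the coordinator.
- A collected record is held by the coordinator in $C'$. By condition 1 it is in the image of $e$, and hence in $B$.
- Broadcasts are always enabled.
- A quorum guard reads the obligations of $c\in B$ and tests whether $X$ is empty. By (3), the outcome is unchanged.

Let $C'_0$ be the result. We claim that $C'_0$ and $C'$ agree on the records of $B$, and on the new record if there is one. For a quorum test, the added obligations agree by (3). For a broadcast, the obligations of a record $r$ are updated using only $\mathrm{sgn}(c-r)$. Also, $(s,r)$ lies in the updated set $H$ if and only if
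$$(s,0)\in\Delta_{\mathrm{sgn}(c-r)}(\mathrm{view}_r(H)),$$
by (1), and this condition is the same in $C_0$ and $C$ by (3). For the remaining actions the claim is immediate.

The image of $e$ lies among these records, so $e$ also witnesses $D\preceq C'_0$. ∎
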